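# Can downsampling ResNets preserve input distances after all? A computational perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature map that reduces dimension cannot be bi-Lipschitz. Smith et al. used this fact to question the theory behind distance-aware uncertainty models, and proposed a search for inputs whose features collapse. We show that such inputs, although they always exist, can be infeasible to find. Under standard cryptographic assumptions, for every $\varepsilon>0$ and $n^\varepsilon\le m\le n$, we construct a 1-Lipschitz, polynomial-size ReLU network from $[0,1]^n$ to $\mathbb R^m$. No polynomial-time algorithm, even one given all the weights, finds two inputs whose distance it contracts by more than $n^{1+\varepsilon}/m$. This holds down to distances $2^{-n^{\Omega(1)}}$. The map can be realised by a spectrally normalised convolutional residual block followed by decimation. The distortion is nearly optimal, since a random walk finds a contraction of order $n/m$ for every 1-Lipschitz map.

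## 1 Introduction

Deterministic uncertainty methods [2, 3] place a distance-sensitive output layer on top of a feature map $f$. Their justification is a bi-Lipschitz inequality

$$\frac1D\|x-y\|\le\|f(x)-f(y)\|\le\|x-y\|. \tag{1}$$

If the lower bound fails, an unfamiliar input can receive the features of a training point, and so a confident prediction. This is feature collapse.

Smith et al. [1] pointed out that (1) is impossible once the network downsamples. They also argued informally that counter-examples can be found by following level sets of $f$, and found some in trained models. The filtering they tried as a remedy protected only low frequencies and cost much accuracy. They left a less restrictive remedy open.

A violation of (1) does harm only if someone, or some natural process, produces it. We therefore ask whether a downsampling network can satisfy (1) on *every pair that can be computed efficiently from its weights*.

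The closest earlier result is due to Bogdanov, Rosen, Vafa and Vaikuntanathan [4]. They prove a guarantee of this kind for Gaussian matrices on the grid $\{0,\dots,B\}^n$. Under lattice assumptions their distortion bound exceeds $Bn/\sqrt m$, and conjecturally it is about $Bn/m$. The bound deteriorates as the grid is refined, and on real inputs Gaussian elimination breaks any linear map. With continuous inputs one must hide the collisions forced by topology as well as those forced by counting.

We show that both kinds can be hidden. The paper makes four contributions.

1. We construct Lipschitz ReLU networks on the whole cube for which violations of (1), with $D=n^{1+\varepsilon}/m$, are infeasible to find (Theorem 1, Corollary 1). This removes the factor $B$, for $B$ as large as $2^{n^{\Omega(1)}}$.
2. We introduce a Lipschitz selection rule that confines the topological obstruction to solutions of a hard search problem (Lemma 2). This is the main idea of the proof.
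3. We realise the construction by a convolutional residual block and decimation (Corollary 2).
4. We check that the distortion is optimal up to $n^\varepsilon$, by analysing a noisy version of the level-set search (Theorem 2).

## 2 Theoretical Analysis

This section states the results and explains how they fit together. Complete proofs are in Appendices B and D.

### 2.1 Why feature collapse need not be findable

Norms are Euclidean unless marked. Call a pair of rational points $x,y\in[0,1]^n$ a *$(D,\lambda)$-collapse* of $f$ if

$$\|x-y\|\ge2^{-\lambda}\qquad\text{and}\qquad\|f(x)-f(y)\|<\|x-y\|/D .$$

Some cutoff is needed, since a ReLU network is affine near a generic point and its Jacobian has a kernel. For images whose pixels are multiples of $2^{-\lambda}$, the cutoff excludes no distinct pair.

We use two cryptographic objects. The first is a polynomial-time hash function $H$ from bit strings to $\{\pm1\}^\lambda$.

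The second is a *line instance*, that is, an instance of relaxed Sink-of-Verifiable-Line [6]. It consists of a label $v_0\in\{0,1\}^\lambda$, a length $1\le T<2^\lambda$, a successor circuit $S$ and a verifier circuit $V$. Writing $v_i=S^i(v_0)$, it is promised that $V(v_i,i)=1$ for $0\le i\le T$. A *solution* is a pair $(v,i)$ with $i\le T$ and $V(v,i)=1$, such that either $i=T$ or $v\ne v_i$.

A *break* is a collision of $H$, or a polynomially long list of pairs that contains a solution. Our main theorem is an unconditional reduction.

**Theorem 1.** *There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1]$, a randomised polynomial-time algorithm does the following. It receives $H$, a line instance, and integers $n,m$ in unary, where $\lambda^{18}\le m\le n$ and $\lambda\ge\log_2^2 n$ is a sufficiently large power of two. It outputs a ReLU network $f:\mathbb R^n\to\mathbb R^m$. Put*

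$$D=\lambda^{Cr}(n/m)^{1+\varepsilon},\qquad r=1+\ln\frac{\ln n}{\ln m}.$$

*With probability at least $1-2^{-\lambda}$, the network is 1-Lipschitz on $\mathbb R^n$, and every $(D,\lambda)$-collapse can be converted into a break in polynomial time, given the algorithm's input and coins.*

**Corollary 1.** *Assume that collision-resistant hash functions and hard-on-average line instances exist. For every $\varepsilon>0$ there is $\theta>0$ such that, for $n^\varepsilon\le m\le n$, one can efficiently sample a ReLU network $f:\mathbb R^n\to\mathbb R^m$ with the following properties.*

- *Except with negligible probability, $f$ is 1-Lipschitz.*
- *Every polynomial-size adversary, given the weights, finds an $(n^{1+\varepsilon}/m,\ n^\theta)$-collapse with only negligible probability.*

Both assumptions follow from the subexponential hardness of Learning With Errors (Appendix A).

If both objects are subexponentially secure, we may instead take $\lambda=\operatorname{polylog}n$ in Theorem 1. Then $m$ can be as small as $\operatorname{polylog}n$, still with $D\le n^{1+\varepsilon}/m$. Downsampling by a constant factor then costs only polylogarithmic distortion.

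### 2.2 Cells and their boundaries

Partition space into bounded cells. Send each point to the hash of its cell's name, multiplied by its depth inside the cell. This map is Lipschitz. If $x$ is deep inside its cell, then any $y$ with similar features either shares that cell or reveals a hash collision. On cell boundaries, however, the features vanish.

We therefore prepare many partitions, so that each point is deep in most of them. Below, a *program* is a straight-line program built from additions, maxima, dyadic constants and multiplications by dyadic constants.

**Lemma 1.** *Fix $\varepsilon\in(0,1]$. Let $\lambda$ be a large power of two, let $N\ge2^{12}d\lambda^3$, and put $\mathcal Z=2^{-3\lambda}\mathbb Z^d\cap[-2^{3\lambda},2^{3\lambda}]^d$. In time $\operatorname{poly}(N)$ one can sample a description of functions $\phi_{\kappa,c}:\mathbb R^d\to[0,1]$, indexed by $N$ values $\kappa$ and by integer vectors $c$. With probability at least $1-2^{-3\lambda}$ the following hold.*

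*(a) Each function is 1-Lipschitz. The cells $\{\phi_{\kappa,c}>0\}$ are disjoint for fixed $\kappa$, and have diameter at most $\Delta=O_\varepsilon(d^{1+\varepsilon}\lambda^2\log(d\lambda))$.*

*(b) For each $z\in\mathcal Z$, the depth $\phi_\kappa(z)=\max_c\phi_{\kappa,c}(z)$ equals 1 for all but at most $N/(64\lambda^2)$ values of $\kappa$.*

*(c) Given $z\in\mathcal Z$, one can compute in polynomial time a list that includes every cell meeting the unit ball about $z$, with programs for the listed functions on that ball.*

### 2.3 Choosing good partitions continuously

The output has room for only a few partitions, and an adversary can walk to the boundaries of any few that are fixed. So the choice must depend on the input, and must do so continuously. Topology forces every such rule to fail somewhere. We arrange that ours fails only at inputs which encode a solution of the line instance.

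Put $t[j]=2^j\lfloor t/2^j\rfloor$. A *key* is a tuple $s=(t;u_0,\dots,u_{\lambda-1})$ of an index $0\le t\le T$ and $\lambda$ labels. It *contains* the pairs $(u_j,t[j])$, and is *valid* if $V$ accepts them all. The *true key* $s_t$ has $u_j=v_{t[j]}$.

Each key will name a choice of partitions. An *alarm* $a(s)\in[0,1]$ will measure how bad that choice is at the current input.

**Lemma 2.** *Every alarm function $a$ can be assigned weights $w_j(\sigma)\in[0,1]$, for slots $0\le j\le\lambda$ and keys $\sigma$, so that the following hold.*

*(a) In each slot, at most one key has positive weight.*

*(b) Each weight is a 4-Lipschitz function of $a$ in the supremum norm.*

*(c) Given a list of keys, one can compute in polynomial time programs for all weights that can be nonzero when $a$ is supported on that list.*

*(d) Either some key with positive alarm contains a solution, or there are $j,\sigma$ with $w_j(\sigma)\ge1/6$ and $a(\sigma)<5/6$.*

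The rule selects a key further along the line than every loud alarm. Neither the number of slots nor the Lipschitz constant depends on how many alarms sound. This is what permits nearly optimal distortion.

### 2.4 A downsampling map

Spread the input over $N$ blocks $W_ix\in\mathbb R^d$, using a random matrix for which any quarter of the blocks determines $x$ stably. Index both the blocks and the partitions by the field $\mathbb F_N$.

Read the bits of a key $s$ as the coefficients of a polynomial, and write $s(i)$ for its value at $i$. The key assigns partition $s(i)$ to block $i$. Define

$$\beta(s;x)=\frac1N\sum_i\bigl(1-\phi_{s(i)}(W_ix)\bigr),\qquad a(s;x)=\operatorname{clip}\bigl(4\beta(s;x)-1\bigr), \tag{2}$$

where $\operatorname{clip}$ truncates to $[0,1]$. Lemma 2 gives weights $w_j(\sigma;x)$. For each slot $j$ and block $i$, output

$$F_{j,i}(x)=\sum_{\sigma,c}\min\bigl\{w_j(\sigma;x),\ \phi_{\sigma(i),c}(W_ix)\bigr\}\,H(\sigma,c)\in\mathbb R^\lambda. \tag{3}$$

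At most one term of this sum is nonzero.

There are exponentially many keys, but list decoding finds all those with positive alarm. Hence $F$ has a short program near each point, and this is enough to build a network.

**Lemma 3.** *Let $\eta=2^{-\lambda}\le1/(2n+1)$, $\mathcal B=[-2^{2\lambda},2^{2\lambda}]^n$ and $\Gamma=\eta^2\mathbb Z^n\cap2\mathcal B$. Suppose a Boolean circuit, given any $\bar x\in\Gamma$, prints a program equal to $F$ on $\{x:\|x-\bar x\|_\infty\le\eta\}$. From this circuit one can build in polynomial time a ReLU network that clamps its input to $\mathcal B$ and then computes $F$ exactly.*

**Proposition 1.** *Fix $\varepsilon\in(0,1]$. Let $\lambda^{16}\le m\le n\le m^{3/2}$, with $\lambda$ as in Theorem 1. One can efficiently sample a ReLU network $\Phi$ which, with probability at least $1-2^{-2\lambda}$, has these properties.*

- *It maps $\mathbb R^n$ into $[-1,1]^m$ and is $\lambda^9(n/m)^{1+\varepsilon}$-Lipschitz.*
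- *Any rational $x,y\in[-2^\lambda,2^\lambda]^n$ with $\|x-y\|\ge1$ and $\|\Phi(x)-\Phi(y)\|<1$ yield a break in polynomial time.*

Theorem 1 follows by composing these maps and running the result at every dyadic scale.

### 2.5 Residual networks with decimation

The construction fits the class of networks studied in [1].

**Corollary 2.** *Let $n=p^2$, and let $f$ satisfy the conclusion of Theorem 1. There is a 1-Lipschitz network on single-channel images tiled by $p\times p$ patches, consisting of:*

1. *zero padding to $m+1$ channels;*
2. *a convolutional ReLU residual block whose convolutions all have operator norm at most $1/2$;*
3. *decimation by $p$ and a per-channel rescaling.*

*Any two images with pixels in $2^{-\lambda}\mathbb Z\cap[0,1]$ whose distance it contracts by more than $\sqrt2D$ yield a break in polynomial time.*

An efficient sampler of training or test data is itself an adversary. Corollary 1 therefore covers efficiently generated out-of-distribution data as well as deliberate attacks, with no condition on frequency content.

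Moreover, if $h$ is any trained 1-Lipschitz feature map, then $(h,f)/\sqrt2$ keeps all the features of $h$ and has the guarantee with distortion $\sqrt2D$.

## 3 Finding Counter-Examples

The search in [1] tries to stay on a level set, which may be a small closed surface. Allowing it to stray slightly gives a guarantee for every map.

Let $\pi:\mathbb R^n\to[0,1]^n$ replace each coordinate by its distance to $2\mathbb Z$.

**Algorithm 1.** Put $R=1/(100n)$, $\tau=8R/n$ and $\omega=\tau/(8\sqrt n)$.

1. Sample $x_0$ uniformly from $[0,2)^n$, and $Z\in\mathbb R^m$ with density proportional to $e^{-\|Z\|}$.
2. Put $y^*=f(\pi x_0)+\tau Z$ and $U(x)=\|f(\pi x)-y^*\|/\tau$.
3. For $100n^2$ steps, propose $x_k+\xi$ with $\xi\sim\mathcal N(0,\omega^2I)$. Accept with probability $\min\{1,e^{U(x_k)-U(x_k+\xi)}\}$, and otherwise stay at $x_k$.
4. Return $(\pi x_0,\pi x_k)$ for the first $k$ with $\|x_k-x_0\|\ge R$.

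**Theorem 2.** *Let $n$ be large and let $f:[0,1]^n\to\mathbb R^m$ be 1-Lipschitz. With probability at least $3/4$, Algorithm 1 returns $x,y$ with*

$$\|x-y\|\ge\frac1{100n},\qquad\|f(x)-f(y)\|\le\frac{32m+128\ln n}{n}\,\|x-y\|.$$

So under the assumptions of Corollary 1, the best distortion that can be defended against efficient search at $m=n^\alpha$, for fixed $0<\alpha<1$, has exponent exactly $1-\alpha$.

## 4 Conclusion and Limitations

Downsampling forces feature collapse to exist. Under standard assumptions, it need not allow an efficient observer to find a contraction much worse than the compression ratio. In particular, no polynomial-time search can find arbitrarily severe collapse between well-separated inputs in all spectrally normalised ResNets.

The security statement is conditional, and Appendix A shows that assumptions of this kind are unavoidable. The networks are designed rather than trained, so they do not explain the behaviour of existing models. Their hidden layers are wide, and their size is a polynomial whose degree grows rapidly as $\varepsilon\to0$. Corollary 2 uses plain decimation without blurring, and its final rescaling can be exponentially large. We report no experiments. A construction of practical size remains open.

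## Appendix A. Background: hardness assumptions and standard tools

Line instances are *hard on average* if some efficient sampler produces instances that every polynomial-size adversary solves with only negligible probability. Choudhuri et al. [6] obtain such instances from a hard counting problem and a sound Fiat–Shamir transform of the sumcheck protocol. Jawale et al. [7] instantiate this from subexponential Learning With Errors. That assumption also gives collision-resistant hashing. Labels can be given length $\lambda$ by choosing a polynomially smaller security parameter and padding.

Two kinds of hardness are necessary. Suppose the conclusion of Corollary 1 holds with $m=\lceil\sqrt n\rceil$.

- Rounding $f(x)-f(0)$ to multiples of $n^{-3}$, for $x\in\{0,1\}^n$, gives a collision-resistant hash with $O(\sqrt n\log n)$ output bits.
- An approximate Borsuk–Ulam pair on the boundary of the cube is a collapse. Finding one is a problem in the class PPA [10], so PPA must be hard on average.

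We use the following published results.

**List decoding [8].** Given $P$ distinct pairs in $\mathbb F_N^2$, one can list in time polynomial in $P$ and $N$ all polynomials of degree at most $K$ whose graphs contain more than $\sqrt{KP}$ of the pairs.

**Gaussian matrices [9].** For a $q\times n$ standard Gaussian matrix with $q\ge n$, each of the events $s_{\min}<\sqrt q-\sqrt n-u$ and $s_{\max}>\sqrt q+\sqrt n+u$ has probability at most $e^{-u^2/2}$.

**Chernoff's bound.** A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

## Appendix B. Proofs omitted from the main text

### B.1 Proof for Section 2.2

*Proof of Lemma 1.* Put $b=4^{\lceil1/\varepsilon\rceil}$. Pad vectors with zeros to dimension $d'=b^h\in[d,bd)$, so that $4^h\le(d')^\varepsilon$. Set

$$\gamma=\frac1{256\lambda^2},\quad k=30d\lambda,\quad M=10k,\quad\Lambda=\lceil4b\ln M\rceil,\quad\rho=\sqrt{3d'\Lambda}.$$

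Let $L$ be the least power of two that is at least $4^{h+2}\rho/\gamma$. We construct $L$-Lipschitz functions $\psi_{\kappa,c}$ and put $\phi_{\kappa,c}(z)=\psi_{\kappa,c}(z/L)$. Write $\mathcal Z'=\mathcal Z/L$, and note that $|\mathcal Z'|\le e^{5d\lambda}$.

**Construction.** Place the coordinates at the leaves of a complete $b$-ary tree, and identify each node $B$ with the set of coordinates below it. For each $\kappa$, add a top node whose only child is the root.

A *name* at $B$ is a vector $c\in\mathbb Z^B$. At a leaf its cost is $E_B(c;z)=(z_B-c)^2$. At any other node,

$$E_B(c;z)=4\sum_{B'\text{ child of }B}E_{B'}(c_{B'};z)-G_B(c).$$

The noise $G_B(c)$ has the law of $G=\min\{\Lambda,\gamma\lfloor X/\gamma\rfloor\}$, where $X$ is a standard exponential variable. Thus $\Pr[G\ge y]\le e^{-y}$ for all $y$, and $\Pr[G\ge y]\ge e^{-y-\gamma}$ for $0\le y\le\Lambda$.

Different nodes have independent noise. Within a node the values are $\lceil e^{2\Lambda}\rceil$-wise independent, generated by a random polynomial over a large binary field. Since $e^{\Lambda}=\operatorname{poly}(d\lambda)$, this description has polynomial size. Names with an entry exceeding $2^{3\lambda}+\rho$ in absolute value receive zero noise. We generate each value to statistical error $2^{-(d\lambda)^2}$, which the slack in the estimates below absorbs.

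Define the *excess* $\delta_B(c;z)=E_B(c;z)-\min_{c'}E_B(c';z)$, and put

$$\psi_{\kappa,c}(z)=\operatorname{clip}\Bigl(\gamma^{-1}\min_{c'\ne c}\bigl[E_\kappa(c';z)-E_\kappa(c;z)\bigr]\Bigr).$$

**Proof of (a).** By induction, the cost at a node of height $j$ equals $4^j\|z_B-c\|^2$ minus a term that is independent of $z$ and lies in $[0,(4^j|B|-1)\Lambda]$. Comparing $c$ with a nearest integer vector gives

$$\delta_B(c;z)\le\Lambda\ \Longrightarrow\ \|z_B-c\|\le\rho. \tag{4}$$

If $\psi_{\kappa,c}(z)>0$, then $c$ is the unique minimiser of the cost. So the cells are disjoint, with diameter at most $2\rho$.

The function $\psi_{\kappa,c}$ is continuous and piecewise affine. Where its value is in $(0,1)$, both $c$ and the runner-up $c'$ satisfy (4). Its gradient there has norm $2\cdot4^{h+1}\|c-c'\|/\gamma\le L$. Rescaling gives (a) with $\Delta=2\rho L$.

**Few names are nearly optimal.** We claim that, with high probability, every node $B$ of the $b$-ary tree and every $z\in\mathcal Z'$ satisfy

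$$\sum_c e^{-2\delta_B(c;z)}\le M. \tag{5}$$

At a leaf the sum is less than 4. Now fix $B$ and $z$, condition on the noise below $B$, and suppose (5) holds at its children. Put $Q(c)=4\sum_{B'}\delta_{B'}(c_{B'};z)$. Then $\min Q=0$ and

$$\sum_c e^{-Q(c)/2}\le M^b\le e^{\Lambda/4}. \tag{6}$$

Write $X_c=G_B(c)-Q(c)$ and $X^*=\max_cX_c\ge0$, so that $\delta_B(c;z)=X^*-X_c$.

By (6), the set $\mathcal C=\{Q\le2\Lambda\}$ has at most $e^{2\Lambda}$ elements. By (4) at the children, all of them receive random noise. Their noise values are therefore independent.

Let $Y=\sum_ce^{-Q(c)}\in[1,e^{\Lambda/4}]$ and $u=\max\{0,\ln(Y/k)\}\le\Lambda/4$. We first show that $X^*\ge u$ except with probability $e^{-k/3}$. This is clear if $u=0$. Otherwise, by (6), names with $Q>3\Lambda/4$ contribute at most $e^{-\Lambda/8}\le Y/2$ to $Y$. Hence

$$\sum_{Q(c)\le3\Lambda/4}\Pr[X_c\ge u]\ge e^{-u-\gamma}Y/2\ge k/3,$$

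and independence gives the assertion.

For each integer $i\ge1$, the number of $c\in\mathcal C$ with $X_c\ge u-i$ has mean at most $e^{i-u}Y\le ke^i$. It is at most $2ke^i$ except with probability $e^{-ke^i/3}$. When all these events hold,

$$\sum_{c\in\mathcal C}e^{-2\delta_B(c;z)}\le\sum_{i\ge1}2ke^ie^{-2(i-1)}<9k.$$

Outside $\mathcal C$ we have $\delta_B\ge Q-\Lambda$, so $e^{-2\delta_B}\le e^{-\Lambda}e^{-Q/2}$. By (6) these names contribute at most 1.

Thus (5) holds except with probability $2e^{-k/3}$. A union bound over $z$ and the at most $bd$ internal nodes gives total failure probability at most $2bd\,e^{-5d\lambda}$. Assume (5) from now on.

**Proof of (b).** Fix $z\in\mathcal Z'$ and a top node $\kappa$, and define $Q$, $X_c$ and $\mathcal C$ as above. Now $\sum e^{-Q/2}\le M$. Names outside $\mathcal C$ lose to the best name by more than $\gamma$. Only names with $Q\le\Lambda$ can be best, and there are at most $Me^{\Lambda/2}$ of them.

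For every real $y$ we have $\Pr[G\ge y+\gamma]\ge e^{-\gamma}\Pr[G\ge y]-e^{-\Lambda}$. Conditioning on the other noise values in $\mathcal C$ gives

$$\Pr[c\text{ wins by at least }\gamma]\ge e^{-\gamma}\Pr[c\text{ is a minimiser}]-e^{-\Lambda}.$$

Summing over names with $Q\le\Lambda$, the depth is 1 with probability at least $e^{-\gamma}-Me^{-\Lambda/2}\ge1-2\gamma$.

The top nodes are independent. So more than $4\gamma N=N/(64\lambda^2)$ of them fail with probability at most $e^{-2\gamma N/3}\le e^{-8d\lambda}$. A union bound over $\mathcal Z'$ proves (b). The total failure probability is below $2^{-3\lambda}$.

**Proof of (c).** If $\delta_B(c;z)\le\Lambda$ then $Q(c)\le2\Lambda$, so each part of $c$ has excess at most $\Lambda/2$ at its child. The lists $\{c:\delta_B(c;z)\le\Lambda\}$ can therefore be computed from the leaves upward, by enumerating products of the children's lists. By (5), each product has at most $(Me^{2\Lambda})^b=\operatorname{poly}(d\lambda)$ elements.

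Let $\|z'-z\|\le1/L$ and $\delta_\kappa(c;z')\le1$. By (4), $c$ lies within $3\rho$ of a minimiser at $z$. Therefore

$$\delta_\kappa(c;z)\le1+6\rho\,4^{h+1}/L\le\Lambda,$$

and $c$ is on the list at $z$.

So on this ball only listed names have positive $\psi_{\kappa,c}$. The minimum defining $\psi_{\kappa,c}$ may also be restricted to the list, since an unlisted runner-up gives a value that is clipped to 1. Cost differences are affine with dyadic coefficients, so the restricted formula is a program. ∎

### B.2 Proof for Section 2.3

*Proof of Lemma 2.* For a key $s=(t;u_0,\dots,u_{\lambda-1})$ define two operations.

- The *truncation* $s[k]$ has index $t[k]$ and $j$-th label $u_{\max(j,k)}$.
- If $t<T$, the *successor* $s^+$ has index $t+1$. Its $j$-th label is $S(u_0)$ if $2^j$ divides $t+1$, and $u_j$ otherwise.

Both operations take true keys to true keys.

Put $\bar a(s_0)=1$. Put $\bar a=a$ on the other valid keys, and $\bar a=0$ on invalid keys. For a set $I$ of indices, let $A(I)$ be the maximum of $\bar a$ over keys with index in $I$, or 0 if there are none. For a dyadic interval $P$, put

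$$\mu(P)=A(P)-A(\{t:t>\max P\}).$$

At most one dyadic interval of each length has $\mu>1/2$. Indeed, if $P$ lay to the left of $P'$ and both did, then $A(P)>1/2+A(P')>1$.

In slot 0, each valid key with index below $T$ *nominates* its successor. In slot $j\ge1$, let $P_j(s)$ be the dyadic interval of length $2^j$ containing the index of $s$. A valid key whose index lies in the right half of $P_j(s)$ nominates $s[j-1]$. The index of this nominee is the first point of that half.

Let $P_0(s)$ consist of the index of $s$ alone. Define

$$q_j(\sigma)=\max\Bigl\{0,\ \max_{s\text{ nominates }\sigma\text{ in slot }j}\min\bigl\{\bar a(s),\ \mu(P_j(s))-\tfrac12\bigr\}\Bigr\},$$

$$w_j(\sigma)=\max\Bigl\{0,\ q_j(\sigma)-\max_{\sigma'\ne\sigma}q_j(\sigma')\Bigr\}.$$

Part (a) is immediate. The functions $A,\mu,q_j,w_j$ have Lipschitz constants at most $1,2,2,4$, which gives (b). Keys with $\bar a=0$ can be dropped from these formulas. Only the listed keys, $s_0$ and their nominees remain, which gives (c).

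For (d), suppose no key with positive alarm contains a solution. Then every key with $\bar a>0$ is a true key of index below $T$. In each slot, all nominations with positive score come from one interval, and so name the same key. Hence $w_j=q_j$.

Let $t_-$ be the largest index with $\bar a(s_t)\ge5/6$, and $t_+$ the largest with $\bar a(s_t)\ge1/6$. Both exist because $\bar a(s_0)=1$, and $t_-\le t_+$. Let $P$ be the smallest dyadic interval containing both, and let $2^j$ be its length. Then $\mu(P)\ge5/6-1/6=2/3$.

If $j=0$, then $s_{t_+}$ nominates $\sigma=s_{t_++1}$. If $j\ge1$, then $t_-$ is in the left half of $P$ and $t_+$ in the right half. In that case $s_{t_+}$ nominates the true key $\sigma$ at the start of the right half.

In either case $q_j(\sigma)\ge1/6$. Also $\sigma$ is a true key with index greater than $t_-$, so $a(\sigma)=\bar a(\sigma)<5/6$. ∎

### B.3 Proofs for Section 2.4

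*Proof of Lemma 3.* Clamp $x$ to $\mathcal B$. For each $k=0,\dots,2n$, build a subnetwork that does three things.

First, it rounds $x$ down to a point $\bar x$ of $\eta\mathbb Z^n+k\eta^2\mathbf 1$ and extracts its bits. It does this by successive comparisons, each implemented by a steep clipped linear function. The result is exact if every coordinate of $x$ is at least $\eta^2/4$ from $\eta\mathbb Z+k\eta^2$.

Second, it runs the Boolean circuit. ReLUs simulate Boolean gates exactly on bits.

Third, it evaluates the printed program at $x$. All intermediate values are bounded by some $J=2^{\mathrm{poly}}$. For a bit $\chi$ and $|u|\le J$,

$$\chi u=\operatorname{ReLU}\bigl(u-J(1-\chi)\bigr)-\operatorname{ReLU}\bigl(-u-J(1-\chi)\bigr).$$

With this identity the subnetwork can select operands and gate types, and multiply by constants given in binary.

Each coordinate of $x$ spoils the rounding for at most one $k$. So at least $n+1$ of the $2n+1$ subnetworks output $F(x)$ exactly. Their coordinatewise median is therefore $F(x)$, and a sorting network of maxima and minima computes it. ∎

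*Proof of Proposition 1.* Let $N$ be the largest power of two with $N\lambda(\lambda+1)\le m$, and put $d=\lceil100n/N\rceil$. Then

$$N\ge\frac m{4\lambda^2},\qquad100\lambda^2\le d\le401\lambda^2\frac nm.$$

Since $n/m\le\sqrt m$ and $\sqrt m\ge\lambda^8$, we have $N\ge2^{12}d\lambda^3$ for large $\lambda$. Lemma 1 applies, with $\Delta=O_\varepsilon(\lambda^7(n/m)^{1+\varepsilon})$.

Take an $Nd\times n$ standard Gaussian matrix, divide it by $\sqrt{Nd}$, and round its entries to multiples of $\eta=2^{-\lambda}$. Call the result $W$, with blocks $W_i$ of $d$ rows each. Apply the Gaussian bounds with $u=\sqrt{Nd}/10$. Except with probability $(2^N+1)e^{-Nd/200}$,

$$\|W\|\le2,\qquad\sum_{i\in I}\|W_ix\|^2\ge\frac{\|x\|^2}{16}\quad\text{for all }x\text{ and all }|I|=N/4. \tag{7}$$

Before rounding, the singular value bounds are $1.2$ and $0.3$. Rounding changes them by at most $11n\eta$, which is negligible.

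Assume (7) and the conclusions of Lemma 1. Define $F$ by (2) and (3), padded with zeros to dimension $m$.

**Lipschitz bound.** By Cauchy–Schwarz and (7), $\beta(s;\cdot)$ is $2/\sqrt N$-Lipschitz. So each weight is $32/\sqrt N$-Lipschitz in $x$.

In (3), at most one coefficient is nonzero at $x$ and at most one at $y$. Hence

$$\|F_{j,i}(x)-F_{j,i}(y)\|\le2\sqrt\lambda\,\max\Bigl\{\frac{32\|x-y\|}{\sqrt N},\ \|W_i(x-y)\|\Bigr\}.$$

Summing squares gives $\operatorname{Lip}(F)^2\le4\lambda(\lambda+1)(1024+4)\le(100\lambda)^2$.

**Efficiency.** Let $\bar x\in\Gamma$. Then each $W_i\bar x$ lies in $\mathcal Z$. Compute the pairs $(i,\kappa)$ with $\phi_\kappa(W_i\bar x)<1$. By Lemma 1(b) there are at most $N^2/(64\lambda^2)$ of them.

If $\|x-\bar x\|_\infty\le\eta$, then $\|W_i(x-\bar x)\|\le1/20$. So $a(s;x)>0$ implies $\beta(s;\bar x)>1/5$, and the graph of the polynomial $s$ contains more than $N/5$ of these pairs.

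A key has at most $2\lambda^2$ bits, and

$$\sqrt{2\lambda^2\cdot N^2/(64\lambda^2)}=N/\sqrt{32}<N/5 .$$

List decoding therefore finds all such keys. Lemmas 1(c) and 2(c) now give a program for $F$ on this neighbourhood of $\bar x$, in which the hash values are constants. By Lemma 3, a ReLU network computes $F$ on $\mathcal B$.

**Separation.** Let $x,y\in\mathcal B$ be rational, with $\|F(x)-F(y)\|<\sqrt N/21$. List all pairs contained in keys with positive alarm at $x$. For each $(j,i)$, also compute the active terms of (3) at $x$ and at $y$, and test them for a hash collision.

Suppose that this produces no break. We show that $\|x-y\|\le2\Delta\sqrt N$.

By Lemma 2(d), some $j,\sigma$ have $w_j(\sigma;x)\ge1/6$ and $a(\sigma;x)<5/6$. Thus $\beta(\sigma;x)<1/2$, and at least $N/3$ blocks have depth $\phi_{\sigma(i)}(W_ix)\ge1/4$. In each of these blocks, $F_{j,i}(x)$ is a vector $H(\sigma,c_i)$ times a coefficient of at least $1/6$.

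Fewer than $36N/441<N/12$ blocks have $\|F_{j,i}(x)-F_{j,i}(y)\|\ge1/6$. So in at least $N/4$ of the deep blocks, $F_{j,i}(y)$ is nonzero and has the sign pattern $H(\sigma,c_i)$.

As there is no collision, the active term at $y$ in these blocks is also $(\sigma,c_i)$. So $W_ix$ and $W_iy$ lie in the same cell, and $\|W_i(x-y)\|\le\Delta$. Applying (7) to $N/4$ of these blocks gives $\|x-y\|\le2\Delta\sqrt N$.

**Rescaling.** Choose powers of two $\alpha_1\in[3\Delta\sqrt N,6\Delta\sqrt N]$ and $\alpha_2\in[21/\sqrt N,42/\sqrt N]$. Let $\Phi(x)$ be $\alpha_2$ times the network evaluated at $\alpha_1x$.

Since $\alpha_1=\operatorname{poly}(n)\le2^\lambda$, the clamp is inactive on $[-2^\lambda,2^\lambda]^n$. Since $\alpha_2\le1$, the outputs lie in $[-1,1]^m$. Separation gives the claim about breaks. Finally, $\operatorname{Lip}(\Phi)=O(\lambda\Delta)\le\lambda^9(n/m)^{1+\varepsilon}$. ∎

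### B.4 Proofs for Section 2.1

*Proof of Theorem 1.* Put $m'=\lfloor m/(2\lambda+1)\rfloor$. Then $m'\ge m/\lambda^2\ge\max\{\lambda^{16},m^{8/9}\}$.

Set $n_0=n$ and $n_{k+1}=\max\{m',\lceil n_k^{2/3}\rceil\}$. This sequence reaches $m'$ after $\ell=O(r)$ steps. Apply Proposition 1 at each step. All steps succeed except with probability $\ell2^{-2\lambda}\le2^{-\lambda}$.

The composition $\Psi$ has Lipschitz constant at most $L_0=\lambda^{9\ell}(n/m')^{1+\varepsilon}$. Suppose two points of $[-2^\lambda,2^\lambda]^n$ are at distance at least 1, and their images under $\Psi$ are at distance below 1. Then the first step at which the distance falls below 1 yields a break.

Let $L_1$ be the least power of two that is at least $\sqrt{2\lambda+1}\,L_0$. Define

$$f(x)=L_1^{-1}\bigl(2^{-j}\Psi(2^jx)\bigr)_{-\lambda\le j\le\lambda},$$

padded with zeros to dimension $m$. This map is 1-Lipschitz.

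Given $x,y\in[0,1]^n$ with $\|x-y\|\ge2^{-\lambda}$, choose $j\in[-\lambda,\lambda]$ with $1\le2^j\|x-y\|<2$. Unless the pair $2^jx,2^jy$ yields a break,

$$\|f(x)-f(y)\|\ge2^{-j}/L_1\ge\|x-y\|/(2L_1).$$

Finally, $2L_1\le\lambda^{Cr}(n/m)^{1+\varepsilon}$ for an absolute constant $C$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon/2$, taking $\lambda$ to be the least power of two that is at least $n^\theta$. Here $r\le1+\ln(1/\varepsilon)$. So for small $\theta$ and large $n$ the hypotheses hold, and $D\le n^{1+\varepsilon}/m$.

An adversary that finds a collapse with non-negligible probability then finds a break with non-negligible probability. A break is a collision, or a list from which a solution can be guessed with inverse-polynomial probability. This contradicts one of the two assumptions. ∎

### B.5 Proof for Section 3

*Proof of Theorem 2.* Conditional on $y^*$, the point $x_0$ has density proportional to $e^{-U}$ on the torus $(\mathbb R/2\mathbb Z)^n$. The Metropolis steps preserve this density. So every $U(x_k)$ has the law of $\|Z\|$, which is Gamma with shape $m$.

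Since $\mathbb Ee^{\|Z\|/2}=2^m$, we have $\Pr[U(x_k)>2m+8\ln n]\le n^{-4}$. With probability $1-o(1)$, all steps therefore satisfy

$$\|f(\pi x_k)-f(\pi x_0)\|\le2\tau(2m+8\ln n)=R\,\frac{32m+128\ln n}{n}.$$

It remains to show that the walk travels distance $R$. Given the past, the acceptance probability $A(\xi)$ is $1/\tau$-Lipschitz, with $A(0)=1$. Gaussian integration by parts gives $\|\mathbb E[\xi A(\xi)]\|\le\omega^2/\tau$. Using $\mathbb E\|\xi\|^4\le3n^2\omega^4$, we also have

$$\mathbb E\bigl[\|\xi\|^2A(\xi)\bigr]\ge n\omega^2-\mathbb E\|\xi\|^3/\tau\ge n\omega^2/2.$$

While $\|x_k-x_0\|<R$, the expected increase of $\|x_k-x_0\|^2$ in one step is thus at least

$$\frac{n\omega^2}2-\frac{2R\omega^2}\tau=\frac{n\omega^2}4=\frac{R^2}{4n^2}.$$

The fourth moment bound also gives $\mathbb E\max_k\|\xi_k\|^2\le\sqrt{300}\,R^2/n$.

Let $k^*$ be the exit time, capped at $100n^2$. Optional stopping gives

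$$\frac{R^2}{4n^2}\,\mathbb Ek^*\le\mathbb E\bigl(R+\max_k\|\xi_k\|\bigr)^2\le4R^2.$$

So the walk fails to exit with probability at most $0.16$. With probability $1-o(1)$ every proposal is shorter than $R$, and then the exit point is within $2R$ of $x_0$.

With probability at least $0.96$, every coordinate of $x_0$ is more than $2R$ from $\mathbb Z$. In that case $\pi$ is an isometry on the ball of radius $2R$ about $x_0$. All these events hold together with probability at least $0.8-o(1)$. ∎

## Appendix C. Related Work

Hash functions that preserve a property against adversaries who know the function were introduced by Boyle, LaVigne and Vaikuntanathan [11]. The Euclidean version on grids is due to [4], which assumes only polynomial hardness of lattice problems. Bogdanov, Rosen and Vafa [5] extend it to networks with a Gaussian first layer followed by bi-Lipschitz layers, again on bounded integer inputs. Benedetti et al. [12] study collisions in single-layer networks with discrete inputs. Theorem 1 applies to the continuous cube.

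Hiding a topological obstruction at the end of a long path goes back to Hirsch, Papadimitriou and Vavasis [13]. Rubinstein [14] combined this with error-correcting codes. Gao et al. [15] prove hardness of a strongly relaxed Sperner problem, at a precision that shrinks exponentially with dimension. The stored labels in our keys are related to the pebbling argument used in [16], and the common-prefix step in Lemma 2 resembles interior-point algorithms in differential privacy [17].

Lemmas 1 and 3 and Theorem 2 are supporting results, proved here for completeness, and we claim no priority for them. Embedding points by their depth in random partitions follows Rao [18], and exponential shifts follow Miller, Peng and Xu [19]. Czumaj et al. [20] give polynomial-time Euclidean partitions with parameter $d^{3/2}$. The tree in Lemma 1 serves to bring this exponent close to 1. The median over shifted grids in Lemma 3 is used by Fearnley et al. [21]. Theorem 2 combines a planted starting point with the Metropolis chain.

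## Appendix D. Architectural details

*Proof of Corollary 2.* Write $f$ as alternating affine layers and ReLUs. In the residual branch, implement the first affine layer by a $p\times p$ convolution reading the image channel. Implement the remaining layers by $1\times1$ convolutions. Let the last layer write to the $m$ added channels and put zero in the image channel.

ReLU is positively homogeneous. We may therefore scale each convolution to operator norm at most $1/2$, adjusting the biases so that the branch computes $\zeta f$ on each patch, for some $\zeta>0$. The branch is then a contraction, and the residual block is bi-Lipschitz.

Decimation keeps one position for each patch of the tiling. Rescale the image channel by $2^{-1/2}$ and the others by $2^{-1/2}/\zeta$, as a batch normalisation layer between blocks can. The output for a patch $x$ with corner pixel $x_1$ is then

$$2^{-1/2}\bigl(x_1,\ f(x)\bigr).$$

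Squared distances add over patches, so the whole map is 1-Lipschitz. If it contracts a pair of images by more than $\sqrt2D$, then $f$ contracts some pair of distinct corresponding patches by more than $D$. Those patches are at distance at least $2^{-\lambda}$. They form a $(D,\lambda)$-collapse, and Theorem 1 gives a break. ∎
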